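# Sign reversal of nested predictions under random distributional shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a long-term outcome is observed only for old cohorts, shorter-term outcomes of recent cohorts can be used to update its prediction. Bansak, Paulson and Rothenhäusler showed that one such update, the *hybrid approach*, is robust to centered and symmetric random shifts. They expected the same of the *nested approach*, which repeats the update cohort by cohort. We determine what the nested approach can end up predicting under their assumptions: exactly those variables that the outcome dominates in convex order. In particular, it can forecast the negative of the true change, even with binary proxies and arbitrarily weak shifts. Its mean-squared error is at most 4/3 times that of the standard approach with three cohorts, and at most 4 times in general. Both constants are sharp. For binary proxies, a symmetric outcome, shift strength $\kappa\to0$ and $\lambda\log_2(1/\kappa)$ cohorts, the worst-case ratio converges to $\max(1,4-3/\lambda)$. Finally, the observed data can have the same law whether the nested approach is nearly perfect or nearly reversed.

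## 1 INTRODUCTION

Long-term outcomes are available only for people who arrived long ago, and conditions have usually changed since then. Consider an agency that places refugees in the regions where their predicted employment is highest (Bansak et al., 2018). If the target is employment after three years, the newest complete records are three years old. However, the agency also has 35 months of outcomes for the next monthly cohort, 34 months for the one after that, and so on.

Bansak, Paulson and Rothenhäusler (2023), henceforth BPR, study the two-cohort version of this problem. They model the change between cohorts as a random perturbation with mean zero and the covariance of a Dirichlet distribution. Their hybrid approach regresses the long-term outcome on a proxy in the older cohort and averages the fitted values over the newer one. In their model, this does at least as well as using the older cohort alone.

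For longer horizons, BPR (Appendix B.1) suggest passing the fitted values through all the cohorts in turn, and they anticipate similar robustness. The procedure is attractive because every regression uses the newest cohort on which it can be fitted. But only the first regression sees the actual outcome. Each later one sees the output of its predecessor, in a slightly different population. This leads to our question: after the fitted values have passed through many cohorts, which variable are they predicting?

### 1.1 Contributions

**Characterization.** The nested approach can be made to track a variable $W$ in place of the outcome $Y$ if and only if $Y$ dominates $W$ in convex order (Theorem 2). The condition involves only the two marginal laws. Thus a procedure trained on employment can end up tracking any other binary attribute with the same base rate.

**Sharp error bounds.** We find the worst-case error relative to the standard approach with three cohorts and over all horizons (Theorem 1). We also locate the horizon at which robustness is lost under weak shifts, and give the exact limiting loss beyond it for every outcome law (Theorem 3).

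**Limits of diagnosis.** No analysis of the observed cohorts can rule out the failure (Theorem 4). In an assignment problem, it can lead to the worst feasible assignment with probability tending to one (Corollary 1).

## 2 RELATED WORK

**Random distribution shift.** Jeong and Rothenhäusler (2024) develop inference and prediction under dense random shifts. Jeong et al. (2025) derive optimal weights for past datasets whose outcomes are observed. Zhang and Rothenhäusler (2026) show that a suitably scaled one-step update from target summaries reduces asymptotic risk. Wilkins-Reeves et al. (2026) adjust proxy-based intervals using historical discrepancies. In contrast, we study the composition of many updates when the number of possible proxy histories may be large relative to $1/\kappa$.

**Surrogate outcomes.** A treatment can improve a surrogate and harm the outcome even when the two are positively associated (Chen et al., 2007). Our reversal has a different source. It involves no treatment, and the expected joint distribution is the same in every period.

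**Chained regressions.** Fitting each conditional distribution on the data that reveal it goes back at least to Anderson (1957). Using the most recent such data is the principle of period analysis in survival statistics (Brenner and Gefeller, 1996). The nested approach is an instance of this principle.

**Iterated averaging.** Products of freely chosen conditional expectations can approximately rearrange a function (Cherny and Grigoriev, 2007; Fritz and Rivera, 2025). The mechanism is counter-current heat exchange (Mishchenko and Pshenichka, 2017), which Czartowski et al. (2023) use to approximate all transitions allowed by majorization. Our Lemma 5 is a version of this known fact. It does not directly apply to the nested approach, whose conditioning variables are fixed and nested: under a single distribution, the tower property would reduce the whole product to one regression. Our main step is to show that weak shifts with exactly the moments assumed by BPR can make nested regressions carry out any sequence of pairwise averages.

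## 3 SETUP

### 3.1 Preliminaries

Cohorts arrive in periods $-T,\dots,0$, where $T\ge2$. We fix a covariate value $X=x$ and omit it from the notation. A unit's record $Z$ takes finitely many values. It contains the proxies $Y_1,\dots,Y_{T-1}$, the policy outcome $Y=Y_T$, and possibly unobserved attributes. We write $Y_{1:t}=(Y_1,\dots,Y_t)$ and call its level sets *$t$-cells*.

In period $-t$, the record has law $P_{-t}$. The oldest law $P_{-T}$ is fixed, and the later ones are random. The symbols $\mathbb E_{-t}$ and $\mathrm{Var}_{-t}$ integrate over $Z\sim P_{-t}$, while $\mathbb E$ averages over the shifts. Set $\mu=\mathbb E_{-T}[Y]$ and $\sigma^2=\mathrm{Var}_{-T}(Y)>0$.

As in BPR, cohorts are infinitely large. The data are the laws of $Y_{1:t}$ under $P_{-t}$ for $t=1,\dots,T$. The target is $\tau=\mathbb E_0[Y]$, and $\mathrm{MSE}(\hat\tau)=\mathbb E[(\hat\tau-\tau)^2]$.

### 3.2 Alternative approaches

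The standard approach is $\tau^A=\mu$. The nested approach is $\tau^N=h_0$, where

$$h_T=Y,\qquad h_{t-1}=\mathbb E_{-t}[h_t\mid Y_{1:t-1}],\qquad t=T,\dots,1.$$

On cells of probability zero we set $h_{t-1}=\mu$. This is the estimator $\tau^{1-T}$ of BPR. For $T=2$ it is their hybrid $\tau^C$.

### 3.3 Two contrasting cases

We begin with one case in which nesting helps and one in which it hurts. Both are verified in the appendix.

**Example 1 (Dirichlet shifts).** Suppose that, given the past, $P_{-t+1}\sim\mathrm{Dir}(\alpha P_{-t})$. Standard properties of the Dirichlet distribution imply that $\tau^N$ is the conditional expectation of $\tau$ given the data. No predictor has lower error.

**Example 2 (One type forms clumps).** Let $T=3$. There are three types of people, in proportions $(1/2,1/4,1/4)$. Their outcomes are $Y_2=(0,1,1)$ and $Y=(0,0,1)$. The proxy $Y_1$ has many values and is initially independent of type. The first regression gives $h_2=(0,1/2,1/2)$.

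In the next cohort, let type 2 concentrate on a small random fraction of the values of $Y_1$. The second regression then isolates type 2 and pools types 1 and 3, so that $h_1\approx(1/6,1/2,1/6)$. The fitted value is now negatively correlated with $Y$. The residual $Y-h_1$ has variance close to $1/4$, which exceeds $\sigma^2=3/16$.

## 4 PREDICTIONS UNDER DISTRIBUTION SHIFT

Let $S_{-t}=P_{-t+1}-P_{-t}$, and let $\mathcal H_{-t}$ be the history generated by $P_{-T},\dots,P_{-t}$. We impose the two assumptions of BPR in each period.

**Assumption 1 (Centered shifts).** $\mathbb E[S_{-t}\mid\mathcal H_{-t}]=0$.

**Assumption 2 (Symmetry).** There are constants $\kappa_{-t}\in(0,1)$ such that, for every event $\Gamma$,
$$\mathrm{Var}(S_{-t}(\Gamma)\mid\mathcal H_{-t})=\kappa_{-t}P_{-t}(\Gamma)(1-P_{-t}(\Gamma)).$$

A *model* consists of a horizon, an initial law and a shift process satisfying both assumptions. By the tower property, the assumptions continue to hold if the unobserved attributes are dropped from $Z$. The total strength of the shifts is $K=1-\prod_t(1-\kappa_{-t})$. All proofs are in Appendix A.

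**Theorem 1 (Worst-case comparison).** *In every model, $\mathrm{MSE}(\tau^A)=K\sigma^2$ and*
$$\frac{\mathrm{MSE}(\tau^N)}{\mathrm{MSE}(\tau^A)}\le\begin{cases}1,&T=2,\\4/3,&T=3,\\4,&T\ge4.\end{cases}$$
*The constant $4/3$ is sharp for $T=3$. No constant below $4$ is valid for all $T$.*

The first line is the comparison of BPR, without a remainder term. A ratio of 4 is what one would get by predicting a change of the right size in the wrong direction. The next result shows that this can happen.

### 4.1 What the nested approach can predict

Fix a finitely supported joint law for $(Y,W)$. Consider a sequence of models in which $(Y,W)$ has this law in the oldest cohort. We say that $\tau^N$ *tracks* $W$ if
$$\mathbb E\big[(\tau^N-\mathbb E_0[W])^2\big]/K\to0.$$
The error is then negligible compared with the size of the shift. We write $W\le_{cx}Y$ if $\mathbb E_{-T}[\phi(W)]\le\mathbb E_{-T}[\phi(Y)]$ for all convex $\phi:\mathbb R\to\mathbb R$.

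**Theorem 2 (Characterization).** *There is a sequence of models along which $\tau^N$ tracks $W$ if and only if $W\le_{cx}Y$. In that case, the sequence can be chosen with binary proxies, equal strengths in all periods, $K\to0$, and*
$$K^{-1/2}\big(\mathbb E_0[f]-\mathbb E_{-T}[f]\big)\Rightarrow\mathcal N\big(0,\mathrm{Var}_{-T}(f)\big)\tag{1}$$
*for every function $f$ of $(Y,W)$.*

If the law of $Y$ is symmetric, we may take $W=2\mu-Y$ and obtain
$$\tau^N-\tau^A=-(\tau-\tau^A)+o_P(\sqrt K).$$
By (1), the predicted change has the wrong sign with probability tending to one. The failure is therefore typical in these models. Their outcome distribution moves through many small shocks and has the usual Gaussian limit of a dense random shift.

The proof repeats the mechanism of Example 2. Clumping all but two types makes the regressions average the fitted values of those two. A long sequence of such averages moves fitted values from one group of people to another while losing almost none of their variance.

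### 4.2 The critical horizon

The failure requires many possible proxy histories. Let $d_t$ be the number of $t$-cells, let $g_t=\mathbb E_{-T}[Y\mid Y_{1:t}]$, and set $\sigma_t^2=\mathbb E_{-T}[(Y-g_t)^2]\le\sigma^2$.

**Proposition 1 (Coarse histories).** *If $0\le Y\le1$ and $\bar K=\sum_t\kappa_{-t}$, then*
$$\mathrm{MSE}(\tau^N)\le\sum_{t=0}^{T-1}\kappa_{-t-1}\Big(\sigma_t+2\sqrt{\bar Kd_t}\Big)^2.$$

Thus, for a fixed outcome law, nesting is asymptotically safe if the proxies are coarsened until $\bar Kd_{T-1}\to0$. Without coarsening, the number of histories can grow exponentially with the horizon. We now give the exact consequence.

Fix the law of $Y$, with quantile function $F^{-1}$. Let
$$\rho=\mathrm{Corr}\big(F^{-1}(\xi),F^{-1}(1-\xi)\big),\qquad\xi\sim\mathrm{Unif}(0,1).$$
By the Hoeffding–Fréchet bound, this is the smallest possible correlation between two variables with the law of $Y$. Fix $q\ge2$. Let $\mathcal R(T,\kappa)$ be the supremum of $\mathrm{MSE}(\tau^N)/\mathrm{MSE}(\tau^A)$ over models with horizon $T$, this initial outcome law, all strengths equal to $\kappa$, and at most $q$ values per proxy.

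**Theorem 3 (Phase transition).** *If $\kappa\to0$ and $T/\log_q(1/\kappa)\to\lambda\in(0,\infty)$, then*
$$\mathcal R(T,\kappa)\to1+(1-2\rho)\Big(1-\frac1\lambda\Big)_+.$$

Roughly the last $\log_q(1/\kappa)$ regressions use large cells and are safe. Each earlier one can inflate its period's contribution to the error by a factor $2(1-\rho)$, and almost all of them can do so at once.

For a symmetric outcome, $\rho=-1$ and the limit is $\max(1,4-3/\lambda)$. For a binary outcome with mean $\mu\le1/2$, we have $\rho=-\mu/(1-\mu)$, and the limit increases to $2/(1-\mu)$ as $\lambda\to\infty$.

### 4.3 Can the failure be detected?

One might hope to inspect the data and use nesting only when it appears safe. The assumptions do not allow this.

**Theorem 4 (Indistinguishable models).** *Let $W$ have the same law as $Y$ and correlation $\rho$ with it. There are two sequences of models, labeled $+$ and $-$, with binary proxies and $K\to0$, such that:*

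1. *Corresponding models have the same initial law, the same strengths, and exactly the same law of the data.*
2. *The nested approach tracks $Y$ in the $+$ models and $W$ in the $-$ models.*

*Consequently, every sequence of predictors $\hat\tau$ satisfies*
$$\sqrt{\frac{\mathrm{MSE}_+(\hat\tau)}{K\sigma^2}}+\sqrt{\frac{\mathrm{MSE}_-(\hat\tau)}{K\sigma^2}}\ge\sqrt{2(1-\rho)}-o(1).$$

For a symmetric outcome the bound is 2. It is attained in the limit by $\tau^A+\beta(\tau^N-\tau^A)$ for each $|\beta|\le1$. Whatever a predictor gains over the standard approach in root mean-squared error in one model, it must lose in the other.

## 5 IMPLICATIONS FOR ASSIGNMENT

Consider a fixed number of equally sized strata, each of which must be assigned to one of finitely many locations. Capacity constraints determine which assignments are feasible. The value of an assignment is the sum of the current mean outcomes of the stratum–location pairs that it uses.

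**Corollary 1.** *Fix a symmetric outcome law. There are sequences of models, independent across stratum–location pairs, with binary proxies and $K\to0$, in which the assignment with the highest value predicted by $\tau^N$ has the lowest true value with probability tending to one.*

In these models the standard approach is indifferent among all assignments. By Theorem 4, the same data could also have come from models in which the nested approach selects the best one.

## 6 CONCLUSIONS, LIMITATIONS, AND BROADER IMPACT

The first two moments of the shifts guarantee that one hybrid update is safe. Over many updates, they guarantee only that the variable being tracked is dominated by the outcome in convex order. Long chains of regressions therefore need a further justification, such as coarse histories or the stronger structure of Example 1.

Our results are worst-case statements about infinite cohorts. We do not claim that reversal occurs in any particular dataset, and regularized regressions on finite samples may behave differently. In our construction each fixed event is perturbed only slightly, but the law of the full history changes substantially in total variation. The shift mechanism also varies across periods, as the assumptions permit. Under an additional stationarity assumption, backtesting on older cohorts could be informative. We have not determined the sharp constant at a fixed horizon $T\ge4$.

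In applications such as resettlement, these results argue against extending a guarantee for two cohorts to many cohorts without further assumptions or evidence.

## A PROOFS

After an affine change of scale, we assume $0\le Y\le1$. All $h_t$ then lie in $[0,1]$, and $h_{t-1}$ is determined by $\mathcal H_{-t}$.

We use Strassen's (1965) theorem in the following form. If $H\le_{cx}Y$ are bounded, one can draw $Y'$ from a kernel depending only on $H$ so that $Y'$ has the law of $Y$ and conditional mean $H$.

### A.1 Auxiliary results and proof of Proposition 1

As in BPR, applying Assumption 2 to singletons and pairs determines the covariance of the shift. Write $S_{-t}f=\sum_zf(z)S_{-t}(z)$. For bounded functions $f,g$ determined by $\mathcal H_{-t}$, we obtain
$$\begin{aligned}\mathbb E[S_{-t}f\cdot S_{-t}g\mid\mathcal H_{-t}]&=\kappa_{-t}\mathrm{Cov}_{-t}(f,g),\\ \mathbb E[\mathrm{Cov}_{-t+1}(f,g)\mid\mathcal H_{-t}]&=(1-\kappa_{-t})\mathrm{Cov}_{-t}(f,g).\end{aligned}\tag{2}$$

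**Lemma 1.** *For a fixed function $f$, the sequence $D_t=\mathbb E_{-t}[f-h_t]$, $t=T,\dots,0$, is a martingale, and*
$$\mathbb E[(\mathbb E_0[f]-\tau^N)^2]=(\mathbb E_{-T}[f]-\mu)^2+\sum_{t=0}^{T-1}\kappa_{-t-1}\,\mathbb E\,\mathrm{Var}_{-t-1}(f-h_t).\tag{3}$$

*Proof.* For $t\ge1$, the tower property gives $D_t=\mathbb E_{-t}[f-h_{t-1}]$. Hence $D_{t-1}-D_t=S_{-t}(f-h_{t-1})$. These increments are conditionally centered, and (2) gives their variances. ∎

**Lemma 2.** *Let $0\le t<T$.*

*(a) For convex $\phi$, $\mathbb E\,\mathbb E_{-t-1}[\phi(h_t)]\le\mathbb E_{-T}[\phi(Y)]$.*

*(b) $\mathbb E\,\mathbb E_{-t-1}[(Y-h_t)^2]\le2(1-\rho)\sigma^2$.*

*(c) $\mathbb E\,\mathbb E_{-t-1}[(h_t-g_t)^2]\le4\bar Kd_t$.*

*Proof.* (a) Each regression decreases the mean of $\phi$, by Jensen's inequality. Each shift preserves that mean in expectation, by Assumption 1.

(b) Draw the shifts, then draw $Z\sim P_{-t-1}$, and set $H=h_t(Z)$. In this experiment $Y$ has its initial law, and $H\le_{cx}Y$ by (a). Draw $Y'$ by Strassen's theorem. Its conditional mean given $(Y,H)$ is $H$. By Jensen's inequality, the mean of $(Y-H)^2$ is at most that of $(Y-Y')^2$, which is at most $2(1-\rho)\sigma^2$.

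(c) Cells that are initially null remain null. Fix a $t$-cell $c$ with $p_c=P_{-T}(c)>0$, and define $J_s=\mathbb E_{-s}[(h_s-g_t)1_c]$ for $s>t$. Then $J_T=0$. Since $c$ is a union of $(s-1)$-cells, we may replace $h_s$ by $h_{s-1}$ in this definition. Thus
$$J_{s-1}-J_s=S_{-s}\big((h_{s-1}-g_t)1_c\big)\qquad(s\ge t+2),$$
and (2) gives $\mathbb E[J_{t+1}^2]\le\bar Kp_c$. Similarly, $Q=P_{-t-1}(c)$ has mean $p_c$ and variance at most $\bar Kp_c$.

The contribution of $c$ to $\mathbb E_{-t-1}[(h_t-g_t)^2]$ is $J_{t+1}^2/Q\le Q$, read as zero if $Q=0$. By Chebyshev's inequality, its expectation is at most
$$\frac2{p_c}\mathbb E[J_{t+1}^2]+\frac{p_c}2\Pr(Q<p_c/2)\le4\bar K.$$
Summing over cells proves (c). ∎

By Assumption 1, $\mathbb E\,\mathbb E_{-t-1}[(Y-g_t)^2]=\sigma_t^2$. Part (c) and the triangle inequality therefore give
$$\mathbb E\,\mathrm{Var}_{-t-1}(Y-h_t)\le\Big(\sigma_t+2\sqrt{\bar Kd_t}\Big)^2.\tag{4}$$
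Substituting this into (3) proves Proposition 1.

### A.2 Three building blocks

A centered shift $R\to R'$ is symmetric with strength $\gamma$ whenever
$$\mathbb E[R'(z)R'(z')]=(1-\gamma)R(z)R(z')\quad\text{for all }z\ne z'.\tag{5}$$
To see this, sum over $z\in\Gamma$ and $z'\notin\Gamma$.

Fix $\gamma\in(0,1)$ and disjoint sets $G$, called *groups*, with $0<R(G)\le\gamma/(1-\gamma)$. The groups need not cover the space, and there may be none. We define two moves.

- **Lottery.** Independently for each group $G$, draw a point from $R(\cdot\mid G)$ and put the entire mass $R(G)$ on it. Leave the mass outside the groups unchanged.
- **Collapse.** Draw $z\sim R$. If $z$ belongs to a group $G$, return $R(\cdot\mid G)$ with probability $(1-\gamma)R(G)/\gamma$. In all other cases return the point mass $\delta_z$.

**Lemma 3.** *Each move is centered. Performing a collapse with probability $\gamma$ and a lottery otherwise gives a symmetric shift of strength $\gamma$.*

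*Proof.* Centering follows because a point drawn in $G$ has conditional law $R(\cdot\mid G)$. Let $z\ne z'$. If the two points are not in a common group, then $R'(z)R'(z')$ has mean $R(z)R(z')$ under a lottery and vanishes under a collapse. If both are in $G$, the product vanishes unless the collapse returns $R(\cdot\mid G)$. This has total probability $(1-\gamma)R(G)^2$, and the product then equals $R(z)R(z')/R(G)^2$. In both cases (5) holds. ∎

Next, let $a$ be a *type* with law $p$ on a finite set $\mathcal A$. For $B\subseteq\mathcal A$, let $\Pi_Bf$ equal the $p$-average of $f$ over $B$ on $B$, and equal $f$ elsewhere. In particular, $\Pi_\varnothing f=f$.

**Lemma 4.** *Suppose that $a,U,U'$ are independent under $R$, with $U'$ uniform on $L$ values. Let $R'$ result from a lottery with groups $\{a=a_0,U=u\}$, for all $u$ and all $a_0\notin B$. Then the law of $(a,U)$ is unchanged, and for every $f:\mathcal A\to[0,1]$,*
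$$\mathbb E\,\big\|\mathbb E_{R'}[f\mid U,U']-\Pi_Bf\big\|_{L^1(R')}\le2|\mathcal A|/L.$$

*Proof.* The first claim holds because group masses are preserved. The types in $B$ keep their relative proportions in every $(U,U')$-cell, so $\mathbb E_{R'}[f-\Pi_Bf\mid U,U']=0$.

Given $U=u$, each type outside $B$ selects one value of $U'$, uniformly and independently. Define a function $g(U,U')\in[0,1]$ as follows. On a selected cell, let it equal $f(a_0)$ for one of the types that selected the cell. On other cells, let it equal the average of $f$ over $B$, or zero if $B$ is empty.

A type in $B$ has at most a fraction $|\mathcal A|/L$ of its mass in selected cells. A type outside $B$ shares its selection with another such type with probability at most $|\mathcal A|/L$. Hence $\mathbb E\|g-\Pi_Bf\|_{L^1(R')}\le|\mathcal A|/L$. Conditional expectation fixes $g$ and is an $L^1$ contraction, so the triangle inequality gives the claim. ∎

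The last ingredient is the heat-exchange fact credited in Section 2. We prove the form that we need.

**Lemma 5.** *Let $W\le_{cx}Y$ and $\varepsilon>0$. There is a finite probability space $(\mathcal A,p)$ carrying a copy of $(Y,W)$, together with transpositions $s_1,\dots,s_k$ of points of equal mass, such that*
$$f_0=Y,\qquad f_j=\tfrac12(f_{j-1}+f_{j-1}\circ s_j)$$
*satisfy $\|f_k-W\|_1\le\varepsilon$. If $W$ has the same law as $Y$, we can also ensure that $\|Y\circ s_1\circ\dots\circ s_k-W\|_1\le\varepsilon$.*

*Proof.* First consider two blocks of points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, all of equal mass. Give the first block the value 1 and the second the value 0. Average the pairs $(x_i,y_j)$ in lexicographic order. The common value $v(i,j)$ after that pair is averaged satisfies
$$v(i,j)=\tfrac12v(i,j-1)+\tfrac12v(i-1,j),\qquad v(i,0)=1,\quad v(0,j)=0.$$
The final value of $x_i$ is therefore $v(i,n)=\Pr(H<i)$, where $H$ counts heads before the $n$th tail of a fair coin. Since $H$ has mean $n$ and variance $2n$,
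$$\frac1n\sum_{i=1}^nv(i,n)=\frac{\mathbb E(n-H)_+}{n}=\frac{\mathbb E|H-n|}{2n}\le(2n)^{-1/2}.$$
The averages preserve the total and are linear. So they exchange any two block values in $[0,1]$ up to $L^1$ error $(2n)^{-1/2}$.

If we instead swap the values of each pair, the block values are exchanged exactly. Indeed, row $i$ inserts the value of $x_i$ at $y_1$, moves the values of the $y_j$ along by one place, and passes the old value of $y_n$ to $x_i$.

For the general case, take $Y'$ with the law of $Y$ and conditional mean $W$ given $W$. If the laws of $W$ and $Y$ agree, take $Y'=W$. Cut each atom of $(Y,W,Y')$ into blocks of mass $1/N$ and a remainder of smaller mass. For each $y$, the numbers of blocks with $Y=y$ and with $Y'=y$ differ by $O(1)$. Thus finitely many block exchanges turn $Y$ into $Y'$ outside a set of mass $O(1/N)$.

If $Y'\ne W$, continue within each level set of $W$ by repeatedly averaging the blocks with the largest and smallest values. Each step reduces the sum of squared deviations by at least a fraction $1/(2N)$, so the values converge to their mean. That mean is $W+O(1/N)$. For large $N$, finitely many block operations therefore bring $Y$ within $\varepsilon/2$ of $W$.

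Finally, cut each block into $n$ equal points. A block average is performed exactly by $n$ pair averages. A block exchange is approximated as above. All operations are $L^1$ contractions, so the errors add, and taking $n$ large proves the first claim. When the laws agree, only exchanges are used, and the remark about swaps proves the second claim. ∎

### A.3 Proof of Theorem 1 and Example 2

Define the semi-inner product $\langle f,g\rangle=\mathbb E\,\mathrm{Cov}_0(f,g)/(1-K)$. If $f$ and $g$ are determined by $\mathcal H_{-t}$, then (2) gives
$$\mathbb E\,\mathrm{Cov}_{-t}(f,g)=\langle f,g\rangle\prod_{s>t}(1-\kappa_{-s}).$$
In particular, $\|Y\|=\sigma$. Put $w_t=\kappa_{-t}\prod_{s>t}(1-\kappa_{-s})$, so that $\sum_tw_t=K$. From $\tau-\mu=\sum_tS_{-t}Y$ and from (3),
$$\mathrm{MSE}(\tau^A)=K\sigma^2,\qquad\mathrm{MSE}(\tau^N)=\sum_{t=1}^Tw_t\|Y-h_{t-1}\|^2.$$

Regression residuals are uncorrelated with fitted values, so $\langle h_t-h_{t-1},h_{t-1}\rangle=0$. It follows that $\|h_t\|\le\sigma$ for all $t$, which gives the bound 4. It also follows that $\|Y-h_{T-1}\|\le\sigma$. Since $h_0$ does not depend on $Z$, we have $\|Y-h_0\|=\sigma$. This settles $T=2$.

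For $T=3$, set $u=\|h_2\|$. Orthogonality gives $\|h_1-h_2/2\|=u/2$ and $\|Y-h_2/2\|^2=\sigma^2-3u^2/4$. By the triangle and Cauchy–Schwarz inequalities,
$$\|Y-h_1\|\le\sqrt{\sigma^2-3u^2/4}+u/2\le2\sigma/\sqrt3.$$

For sharpness, use Example 2 with $Y_1=(U,U')$ uniform on $\{1,\dots,L\}^2$. Generate all three shifts by Lemma 3, with $\kappa_{-3}=\kappa_{-1}=1/L$ and $\kappa_{-2}=L^{-1/2}$. The first shift has groups $\{a=2,U=u\}$, each of mass $1/(4L)$. The other two have no groups.

The first move is a lottery with probability tending to one. Lemma 4, with $B=\{1,3\}$, gives $\mathbb E\,\mathrm{Var}_{-2}(Y-h_1)\to1/4$. Since $\kappa_{-2}$ dominates the other strengths, (3) shows that the ratio tends to $(1/4)/(3/16)=4/3$.

Sharpness of 4 follows from Theorem 2 with a fair binary $Y$ and $W=1-Y$. ∎

### A.4 The main construction

Let $W\le_{cx}Y$, $q\ge2$ and $\kappa\to0$. Set
$$\ell=\lceil\log_q(2/\kappa)\rceil,\qquad m=\lfloor2\ell/3\rfloor,\qquad M=q^m\asymp\kappa^{-2/3}.$$
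Suppose that $T\le\ell^2$ and $T/\ell\to\lambda\in(1,\infty]$. With all strengths equal to $\kappa$, we then have $K\sim T\kappa\to0$.

**Lemma 6.** *There are models with these horizons and strengths, and with $q$-valued proxies, that satisfy (1). Moreover, for every function $f$ of $(Y,W)$ with initial mean $\mu$,*
$$\frac{\mathbb E[(\tau^N-\mathbb E_0[f])^2]}K\to\Big(1-\frac1\lambda\Big)\mathrm{Var}_{-T}(f-W)+\frac1\lambda\mathrm{Var}_{-T}(f).\tag{6}$$

*Proof.* Take the objects of Lemma 5. Let $B_j$ be the pair exchanged by $s_j$, and set $B_{k+1}=\varnothing$. Choose an integer $r$ with $q^r\ge|\mathcal A|$ and $2(k+1)|\mathcal A|q^{-r}\le\varepsilon$. Let $\varepsilon\to0$ slowly enough that $(k+2)r=o(\ell)$. Define
$$t_j=T-1-jr\quad(0\le j\le k+1),\qquad t_{k+2}=\ell.$$
For small $\kappa$, we have $t_{k+1}\ge\ell+r$.

**The oldest cohort.** Draw a type $a\sim p$, which determines $Y$ and $W$. Let $Y_1,\dots,Y_{t_1}$ be independent uniform symbols, independent of $a$. Let the remaining $r$ proxies encode $Y$ injectively. Then $h_{t_0}=Y=f_0$ on the support.

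**Shifts between sites.** Call the $m$-cells *sites*. Their masses $V_v$ start at $1/M$. In each period, update them using fresh independent fair signs $\zeta_v$:
$$V_v'=V_v+\sqrt\kappa\Big(\sqrt{V_v}\,\zeta_v-V_v\sum_w\sqrt{V_w}\,\zeta_w\Big).$$
This update is centered and preserves total mass. Given the past,
$$\mathbb E[V_v'V_w']=(1-\kappa)V_vV_w+\kappa V_v1_{v=w}.$$
While all masses exceed $1/(2M)$, their relative change in one period is at most $3\sqrt{\kappa M}$. Since $T\sqrt{\kappa M}\to0$, we have $V_v=(1+o(1))/M$, uniformly over sites, periods and realizations.

**Shifts within sites.** Independently across sites, and independently of the signs, update the conditional law in site $v$ by Lemma 3 with strength
$$\gamma_v=\frac{\kappa}{\kappa+(1-\kappa)V_v}=(1+o(1))M\kappa.$$
A site is *active* until its first collapse. For $1\le j\le k+1$, *stage $j$* is the shift that produces $P_{-t_{j-1}}$. At this stage, an active site uses the groups
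$$\{a=a_0,\ Y_{m+1:t_{j+1}}=y\},\qquad a_0\notin B_j,\ \text{all }y.$$
In other periods, and in inactive sites, there are no groups.

Let $R^{(j)}$ be the conditional law of an active site after stage $j$, with $R^{(0)}$ its initial law. Induction and the first claim of Lemma 4 show that
$$(a,Y_{m+1:t_{j+1}})\text{ has its initial product law under }R^{(j)}.\tag{7}$$
Each group therefore has conditional mass at most $Mq^{-\ell}\le M\kappa/2\le\gamma_v/(1-\gamma_v)$, as Lemma 3 requires.

The combined shift is centered. For points in different sites, (5) holds with strength $\kappa$ by independence. For points in the same site, it holds because
$$(1-\gamma_v)\,\mathbb E[V_v'^2]=(1-\kappa)V_v^2.$$
These identities are conditional on all earlier randomness, and hence also hold given $\mathcal H_{-t}$. So both assumptions are satisfied exactly.

**Regressions on long histories.** For $t\ge m$, the function $h_t$ is computed separately in each site. We may generate each site's lotteries in advance, independently of its mass and its collapse time. First consider a site that follows only these lotteries. Its law is constant between stages, so the tower property gives
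$$h_{t_j}=\mathbb E_{R^{(j)}}[h_{t_{j-1}}\mid Y_{1:t_j}],\qquad1\le j\le k.$$
Let $e_j=\mathbb E\|h_{t_j}-f_j\|_{L^1(R^{(j)})}$, so that $e_0=0$. Since the lottery is centered,
$$\mathbb E\|h_{t_{j-1}}-f_{j-1}\|_{L^1(R^{(j)})}=e_{j-1}.$$
By (7), we can apply Lemma 4 to $R^{(j-1)}$ with $U=Y_{m+1:t_{j+1}}$ and $U'=Y_{t_{j+1}+1:t_j}$. Since $\Pi_{B_j}f_{j-1}=f_j$ and regression is an $L^1$ contraction, we obtain
$$e_j\le e_{j-1}+2|\mathcal A|q^{-r}.$$

After stage $k+1$ the law stays constant. For $\ell+r\le t\le t_{k+1}$, apply the same argument once more, with $B=\varnothing$, $U=Y_{m+1:\ell}$ and $U'=Y_{\ell+1:t}$. It shows that $h_t$ is within $\varepsilon$ of $f_k$ in expected $L^1$ distance.

The expected total mass of inactive sites is $O(TM\kappa)=o(1)$. Hence
$$\mathbb E\,\mathbb E_{-t-1}|h_t-W|\le2\varepsilon+o(1)\quad\text{uniformly for }\ell+r\le t\le t_{k+1}.\tag{8}$$

**Regressions on short histories.** For $t\le\ell-\sqrt\ell$, we have $g_t=\mu$ and
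$$\bar Kd_t\le T\kappa q^t\le2q\,\ell^2q^{-\sqrt\ell}\to0.\tag{9}$$
By Lemma 2(c), $h_t$ tends to $\mu$ in mean square, uniformly over this range.

All functions involved are uniformly bounded. Also, (2) gives $\mathbb E\,\mathrm{Var}_{-t}(g)=(1-O(K))\mathrm{Var}_{-T}(g)$ for every fixed $g$. Thus $\mathbb E\,\mathrm{Var}_{-t-1}(f-h_t)$ tends uniformly to $\mathrm{Var}_{-T}(f-W)$ on the range in (8), and to $\mathrm{Var}_{-T}(f)$ on the range in (9). These ranges contain limiting fractions $1-1/\lambda$ and $1/\lambda$ of the periods. Equation (3) now gives (6).

**The Gaussian limit.** Let $f(Y,W)$ have initial mean zero. An active site has type law $p$ and contributes zero to $\mathbb E_0[f]$. At its first collapse, a site acquires a single type drawn from $p$, and it keeps that type thereafter.

Condition on the whole path of site masses. The contributions of the $M$ sites are then independent and centered. Each site collapses with probability $(1+o(1))TM\kappa$, so the total variance is $(1+o(1))T\kappa\,\mathrm{Var}_{-T}(f)$. Each contribution is $O(1/M)=o(\sqrt{T\kappa})$. These estimates are uniform in the path, and the Lindeberg central limit theorem gives (1). ∎

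### A.5 Proof of Theorem 2

For sufficiency, apply Lemma 6 with $q=2$, $T=\ell^2$ and $f=W$.

For necessity, let $\delta=\mathbb E[(\tau^N-\mathbb E_0[W])^2]/K$, and apply Lemma 1 with $f=W$. Since $K\le\bar K$, some $t$ satisfies $\mathbb E\,\mathrm{Var}_{-t-1}(W-h_t)\le\delta$. Moreover, $\mathbb E_{-t-1}[W-h_t]=D_{t+1}$, and the martingale property gives $\mathbb E[D_{t+1}^2]\le\mathbb E[D_0^2]\le\delta$. Therefore
$$\mathbb E\,\mathbb E_{-t-1}[(W-h_t)^2]\le2\delta.$$
A convex function $\phi$ is Lipschitz on bounded sets. Assumption 1 and Lemma 2(a) thus give
$$\mathbb E_{-T}[\phi(W)]\le\mathbb E_{-T}[\phi(Y)]+O(\sqrt\delta).$$
Letting $\delta\to0$ completes the proof. ∎

### A.6 Proof of Theorem 3

Define $\ell$ as in Section A.4. Estimate (9) holds in every model under consideration. By (4), the variance terms in (3), with $f=Y$, are at most $\sigma^2+o(1)$ for $t\le\ell-\sqrt\ell$. These terms make up a limiting fraction $\min(1,1/\lambda)$ of the sum. By Lemma 2(b), the others are at most $2(1-\rho)\sigma^2$. Since $K\sim T\kappa$, this proves the upper bound.

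If $\lambda\le1$, constant proxies give $\tau^N=\tau^A$ and attain the bound. If $\lambda>1$, apply (6) with $(Y,W)=(F^{-1}(\xi),F^{-1}(1-\xi))$ and $f=Y$. Here $\mathrm{Var}_{-T}(Y-W)=2(1-\rho)\sigma^2$, so the bound is attained in the limit. ∎

### A.7 Proof of Theorem 4

For the $-$ models, use Lemma 6 with $q=2$, $T=\ell^2$, and transpositions satisfying both conclusions of Lemma 5. Set $\pi_j=s_1\circ\dots\circ s_j$, with $\pi_0$ the identity. For the $+$ models, use the same construction and initial law, but replace $B_j$ by $\pi_{j-1}(B_j)$.

**Tracking.** Let $f_j^+$ be the successive pair averages in the $+$ model. Since $f_j\circ s_j=f_j$, induction gives
$$f_j^+=f_j\circ\pi_{j-1}^{-1}=f_j\circ\pi_j^{-1}.$$
Hence $\|f_k^+-Y\|_1=\|f_k-Y\circ\pi_k\|_1\le2\varepsilon$. The proof of Lemma 6 shows that $\tau^N$ tracks $Y$ in the $+$ models and $W$ in the $-$ models.

**Equality of the data.** Give both models the same site masses and collapse times. We couple the moves so that the following statements hold in each period $-t$ with $t<T$, where $j$ is the number of completed stages:

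- In an active site, the law of $(a,Y_{1:t})$ in the $+$ model equals the law of $(\pi_{j-1}(a),Y_{1:t})$ in the $-$ model.
- In an inactive site, the two laws of $Y_{1:t}$ agree.

The first shift follows the same rule in both models, which starts the induction. A shift without groups either does nothing or draws a point mass. Its effect on the law of $Y_{1:t}$ depends only on that law, so it can be coupled to preserve both statements.

It remains to consider stage $j+1$ in an active site, where $1\le j\le k$ and $t=t_j$. In the $-$ model, the two types in $B_j$ have equal mass and were not moved at stage $j$. By (7) for $R^{(j-1)}$, both are still uniformly distributed over $Y_{m+1:t_j}$. The law of $(a,Y_{1:t_j})$ just before stage $j+1$ is therefore invariant under $s_j$. For this marginal, we may replace $\pi_{j-1}$ by $\pi_j$ in the first statement.

The permutation $\pi_j$ maps the groups of stage $j+1$ in the $-$ model to those in the $+$ model. These groups depend only on $(a,Y_{1:t_j})$, so both moves commute with taking this marginal. We can thus couple the resulting marginals to be images of one another under $\pi_j$. This completes the induction. Under the coupling, the two models produce identical data.

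**The lower bound.** Write $\|\cdot\|_\pm$ for the $L^2$ norms in the two models. The variable $\tau^N-\hat\tau$ is a function of the data, so it has the same norm in both. Hence
$$\begin{aligned}\|\tau^N-\tau\|_-&\le\|\tau^N-\hat\tau\|_++\|\hat\tau-\tau\|_-\\&\le\|\tau^N-\tau\|_++\|\hat\tau-\tau\|_++\|\hat\tau-\tau\|_-.\end{aligned}$$
By (6), the left side is $(1+o(1))\sqrt{2(1-\rho)K\sigma^2}$. The first term in the last line is $o(\sqrt K)$. The claim follows. ∎

### A.8 Proof of Corollary 1

Give each stratum–location pair an independent copy of the models in Theorem 2, with $W=2\mu-Y$. Center the assignment values at their common initial value and divide by $\sqrt K$. By (1), the true values converge jointly to a Gaussian vector. Distinct assignments use distinct sets of pairs, so this vector almost surely has no ties. The predicted values equal the negatives of the true values up to $o_P(1)$. The predicted maximizer is therefore the true minimizer with probability tending to one. ∎

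### A.9 Proof of Example 1

Let $\mathcal D_t$ denote the data from periods $-T,\dots,-t$. We claim that, for each $t$-cell $c$,
$$\mathbb E\big[\mathbb E_{-t}[Y1_c]\mid\mathcal D_t\big]=\mathbb E_{-t}[h_t1_c].$$
This is immediate for $t=T$. If it holds for $t$, then summing over a $(t-1)$-cell $c$ of positive mass shows that $\mathbb E_{-t}[Y\mid c]$ has conditional mean $h_{t-1}(c)$ given $\mathcal D_t$.

Given $\mathcal H_{-t}$, the new masses of the $(t-1)$-cells are Dirichlet, with parameters determined by $\mathcal D_t$. They therefore carry no further information about $\mathcal H_{-t}$. They are also conditionally independent of the new within-cell laws, whose means are the old within-cell laws. So $\mathbb E_{-t+1}[Y\mid c]$ has conditional mean $h_{t-1}(c)$ given $\mathcal D_{t-1}$. This proves the claim for $t-1$. At $t=0$ it states that $\mathbb E[\tau\mid\mathcal D_0]=\tau^N$. ∎
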